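# NEAR-LINEAR SPEEDUP WITH ONE RANDOM PEER AND A BYZANTINE MAJORITY, FOR LARGE MODELS WITH HIGH-RANK GRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training over randomly matched peers needs neither a server nor a global collective, which makes it attractive when participants do not trust one another. However, when a constant fraction of the workers is Byzantine, the standard guarantees for robust gossip improve on training alone by only a constant factor. We present **SpanSGD**, a method in which peers supply subspaces and a worker's own gradient supplies the coefficients. We consider $n$ workers with a common smooth nonconvex objective in dimension $d\ge n^2$, and gradient noise whose covariance has trace at most $\sigma^2$ and operator norm at most $\sigma^2/n$. Each worker meets one random peer per round. The schedule is public in advance, and the Byzantine set is fixed independently of it. For *any* constant fraction of honest workers and small enough $\varepsilon$, all honest workers find $\varepsilon$-stationary points with high probability. The gradient, round and communication costs per worker are within a factor $e^{O(\sqrt{\log n})}$, times logarithms, of the classical bounds for fault-free minibatch SGD on $n$ workers. No cryptography or trusted party is used. With an honest majority and structured matchings, the overhead is polylogarithmic.

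## 1 INTRODUCTION

Workers train together in order to share the cost of reducing gradient noise. For an $L$-smooth objective with initial gap $\Delta$ and noise variance $\sigma^2$, the leading term in the cost of SGD is $L\Delta\sigma^2/\varepsilon^4$ gradient evaluations (Ghadimi & Lan, 2013). Averaging over $n$ workers divides this term by $n$. GASLoC (Cagnasso et al., 2026) pursues this gain for language models without global collectives: the workers share an objective, and in each round a shared random permutation pairs them up. One of its motivations is fault tolerance, since a failed exchange involves only two workers.

Training over the open internet raises a harder version of this issue, because a participant may send false data (Lidin et al., 2026). Robust gossip methods survive a fraction $\delta$ of such *Byzantine* workers, but their bounds replace $\sigma^2/n$ by at least $\sigma^2(1/n+\delta)$ (He et al., 2022; Farhadkhani et al., 2023; El Mrini et al., 2025). For constant $\delta$, a worker could obtain the same order of guarantee by ignoring everyone else. Spectral filtering does better when the noise is spread over many directions, but it gathers all $n$ gradients at one trusted machine.

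Random peers make such a machine hard to replace. A worker that meets $k$ peers per hop needs about $\log n/\log k$ hops to hear from everyone. For $k=n^{o(1)}$, almost every path of that length contains a Byzantine relay, even if 99% of the workers are honest. Nearly everything a worker hears from afar has therefore passed through the adversary.

**SpanSGD** does not try to identify the authentic messages. Gradients are randomly rotated and cut into shards, and each worker collects all versions of one shard. It compresses them into a small subspace that captures part of the true gradient. The worker that needs the gradient then projects a fresh sample of its own onto all the subspaces it receives. A forged message can enlarge this span, at a small cost in variance, but it cannot remove a useful direction.

The results below assume a common objective, a schedule known in advance, and a Byzantine set fixed independently of that schedule. Let $\lambda$ bound the operator norm of the noise covariance.

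- For $d\ge n^2$ and any constant honest fraction, the leading cost per worker is $L\Delta(\sigma^2/n+\lambda)/\varepsilon^4$, up to a factor $e^{O(\sqrt{\log n})}$ times logarithms (Theorem 1). A factor of the same form bounds the rounds and the model-sized vectors sent per step. The speedup is thus near-linear when $\lambda\le\sigma^2/n$.
- If a constant fraction above one half is honest and the matchings may be structured, the overhead is polylogarithmic.
- For $d\ge n^2$, $\sigma^2/\lambda\le d$ and an honest fraction at most one half, our gradient estimate is statistically optimal up to the overhead, even among protocols with unlimited communication (Proposition 4).

## 2 RELATED WORK

**Gossip with local computation.** Randomized gossip (Boyd et al., 2006) has been combined with local SGD steps (Koloskova et al., 2020) and, in GASLoC, with the outer optimizer of DiLoCo (Douillard et al., 2024). These methods assume truthful workers. We take from GASLoC its common objective and its shared random matchings. The former lets a worker evaluate a proposed direction. The latter, drawn ahead of time, provide routes. Our local computation is minibatching, and we use no momentum.

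**Byzantine-robust decentralized learning.** ClippedGossip (He et al., 2022) works on fixed graphs, and MoNNA (Farhadkhani et al., 2023) uses all-to-all communication. The closest communication model to ours is that of El Mrini et al. (2025), who sample logarithmically many peers under an honest majority. All three bounds contain the term $\delta\sigma^2$. Recent work also studies statistical identification of faulty workers (Zhang et al., 2026) and scalable robust and private aggregation (Touat et al., 2026). Gorbunov et al. (2022) assign one gradient shard to each worker, an idea that we reuse. Their protocol relies on cryptography, broadcast, and public data from which gradients can be recomputed.

**Robust aggregation at a server.** Methods based on history obtain terms of order $\delta\sigma^2$ or $\delta^2\sigma^2$ (Karimireddy et al., 2021; Allen-Zhu et al., 2021). Spectral methods exploit the operator norm of the covariance (Data & Diggavi, 2021; Zhu et al., 2023). Charikar et al. (2017) introduced semi-verified learning, in which a little trusted data resolves the ambiguity left by a corrupted majority, and Zhao & Wan (2023) applied it to distributed gradients. Our final projection is an instance of their idea. Our contribution is to show that the spectral step can be split among untrusted workers, over mostly corrupted routes, with little loss.

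**Techniques.** The decoder combines logarithmic reweighting in the spirit of Tyler (1987) with the Ky Fan norm, which Cherapanamjeri et al. (2020) used for list decoding. The rotation is a randomized Hadamard transform (cf. Ailon & Chazelle, 2009). Redundant routing in faulty sparse networks goes back at least to Dwork et al. (1988), and majority routing between random committees is standard (Fiat et al., 2005). The final selection follows Ghadimi & Lan (2013), with a statistic of the type used by Chen & Qin (2010).

## 3 METHOD AND BACKGROUND

**Notation.** The number $n$ of workers is even. Norms are Euclidean for vectors and operator norms for matrices. For $A\succeq0$, the Ky Fan norm $\|A\|_{(q)}$ is the sum of its $q$ largest eigenvalues. Constants $C,C_0,C_1$ are absolute, and $C_\gamma$ depends only on $\gamma$. In each round, the workers are paired by a matching and each sends one message, a list of real numbers, to its partner. A *minibatch of size $m$* is the mean of $m$ fresh oracle answers at one point.

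**Assumption 1 (common objective).** The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and bounded below. An oracle call at $x$ returns a fresh random vector, with the same law at every honest worker. Its mean is $\nabla f(x)$ and its covariance satisfies
$$\operatorname{tr}\Sigma(x)\le\sigma^2,\qquad \|\Sigma(x)\|\le\lambda,\qquad 0<\lambda\le\sigma^2 .$$

**Assumption 2 (faults).** An unknown set $\mathcal H$ of at least $\gamma n$ workers is honest. It is fixed independently of a public seed, which determines the whole schedule in advance. The other workers collude and send arbitrary messages. They know $f$, the seed and all honest states, but not the future private randomness of honest workers.

Missing or malformed data are replaced by a default value. We assume $\gamma n\ge16$ and $d\ge n$, and write
$$\nu\triangleq\frac{\sigma^2}{n}+\lambda+\frac{n\sigma^2}{d}.$$

### 3.1 COMMUNICATING THROUGH UNTRUSTED PEERS

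A block of rounds is a *$B$-phase* if it can carry out either of the following operations.

- **Announce.** A designated worker sends one packet to everyone. Each honest worker ends with at most $B$ candidates. If the sender is honest, one of them is correct. Each honest message holds at most $B$ packets.
- **Exchange.** Every worker has one packet for every worker. Each honest worker ends with at most $nB$ packets, each labelled with a sender. They include the correct, correctly labelled packet of every honest sender. Each honest message holds at most $nB$ packets.

Neither operation requires agreement, so neither requires an honest majority.

**Proposition 1.** *Let $k\ge32/\gamma$ be an integer, and set*
$$\ell=1+\left\lceil\frac{\log n}{\log(\gamma k/16)}\right\rceil,\qquad B=\left\lceil k^2(16/\gamma)^{\ell}\right\rceil .$$
*Under Assumption 2, $k\ell$ independent uniform perfect matchings form a $B$-phase with probability at least $1-n^2\ell e^{-\gamma k/32}$.*

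**Proposition 2.** *Under Assumption 2 with $\gamma>1/2$, for each integer $s\ge1$ there is a random block of at most $2s(\log_2n+2)$ matchings that is a $4s$-phase with probability at least $1-ne^{-2s(\gamma-1/2)^2}$.*

In both propositions, success is an event determined by the seed and $\mathcal H$. The bounds on list and message sizes hold even when it fails.

### 3.2 SPANSGD

**Shards.** Let $K$ be the power of two with $n\le K<2n$. We pad the model with dummy coordinates so that $d=Kd'$, which at most triples $d$. Coordinates are indexed by $(a,t)\in\{1,\dots,K\}\times\mathbb Z_{d'}$. A *key* consists of independent uniform signs $\epsilon_{a,t}$ and shifts $s_a\in\mathbb Z_{d'}$. Given a $K\times K$ Hadamard matrix $H$, shard $b$ of a vector $z$ is $U_bz\in\mathbb R^{d'}$, where
$$(U_bz)_t=\frac1{\sqrt K}\sum_{a=1}^K H_{ba}\,\epsilon_{a,t}\,z_{a,t+s_a}. \tag{1}$$
The map $z\mapsto(U_1z,\dots,U_Kz)$ is orthogonal. Worker $b$ owns shard $b$, and shards $b>n$ have no owner.

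**Decoder.** Let $q=\lceil64B^2/\gamma\rceil$. Given vectors $g_j\in\mathbb R^{d'}$, discard the zero ones and solve the concave program
$$\max_{w>0}\ \sum_j\log w_j-\|A(w)\|_{(q)},\qquad A(w)=\sum_jw_jg_jg_j^\top. \tag{2}$$
DECODE returns the span of $q$ leading eigenvectors of $A(w)$ at a maximizer. If $q\ge d'$, it returns $\mathbb R^{d'}$.

---

**Algorithm 1** ESTIMATE$(x)$, run on behalf of one worker, the *client*

1. The client draws a fresh key and **announces** $x$ with the key.
2. For each candidate it received, every worker draws a minibatch of size $m$ at the candidate point and shards it with the candidate key.
3. In one **exchange**, every worker sends its at most $B$ versions of shard $b$ to worker $b$.
4. Worker $b$ applies DECODE to all vectors it received and obtains a subspace $E_b$.
5. In one **exchange**, worker $b$ sends a basis of $E_b$ to the client.
6. The client lets $F_b$ be the span of all received vectors labelled $b$, with $F_b=\{0\}$ for $b>n$. It then draws a fresh minibatch $z$ of size $m$ at $x$.

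**Output:** $y=\sum_bU_b^\top P_{F_b}U_bz$, where $P_F$ is the orthogonal projection onto $F$.

---

**Algorithm 2** SpanSGD

1. For each of $J$ epochs, draw a uniform client from the public seed. The client:
   - starts from $x_0$ and takes $N$ steps $x_{t+1}=x_t-\text{ESTIMATE}(x_t)/L$;
   - **announces** a uniformly chosen point among $x_0,\dots,x_{N-1}$.
2. Each worker scores each of its at most $JB$ final candidates. The score is the median of $r$ independent copies of $\langle z,z'\rangle$, where $z,z'$ are independent minibatches of size $m'$ at that candidate.

**Output:** each worker returns its candidate of lowest score.

---

Clients need not be trusted. A Byzantine client wastes its epoch and contributes bad candidates, which the final scores reject.

### 3.3 CONVERGENCE OF SPANSGD

The main step is that Algorithm 1 recovers a fixed share of the gradient, whatever the adversary does.

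**Proposition 3.** *Let Assumptions 1 and 2 hold. Suppose that the client is honest and that Algorithm 1 runs on three $B$-phases. Then, conditionally on the seed and the past,*
$$\mathbb E\|y-\nabla f(x)\|^2\le\Big(1-\frac\gamma8\Big)\|\nabla f(x)\|^2+\frac{C_0B^3\log^2d}{\gamma^2}\cdot\frac{\nu}{m}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\gamma n\ge16$ and $d\ge n$. Let $f(x_0)-\inf f\le\Delta$, $0<\varepsilon^2\le L\Delta$ and $0<p\le1/2$, and set $\Lambda=\log\frac{dL\Delta}{\gamma p\varepsilon^2}$. With the parameters of Appendix A, with probability at least $1-p$, every honest worker $i$ outputs a point with $\|\nabla f(\hat x_i)\|\le\varepsilon$.*

*The method uses at most $\Gamma L\Delta/\varepsilon^2$ rounds. Each honest message contains at most $\Gamma d$ numbers, and each honest worker makes at most*
$$\Gamma\left(\frac{L\Delta}{\varepsilon^4}\Big(\frac{\sigma^2}{n}+\lambda+\frac{n\sigma^2}{d}\Big)+\frac{L\Delta+\sigma\sqrt\lambda}{\varepsilon^2}\right) \tag{3}$$
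*oracle calls. The overhead $\Gamma$ is as follows.*

*(a) With independent uniform matchings and any $\gamma\in(0,1]$, $\Gamma=\Lambda^{C}e^{C_\gamma\sqrt{\log n}}$.*

*(b) With the matchings of Proposition 2 and $\gamma>1/2$, $\Gamma=C_\gamma\Lambda^{C}$.*

Suppose that $d\ge n^2$, $\lambda\le\sigma^2/n$ and $\varepsilon^2\le\min\{\sigma^2/n,\ L\Delta/\sqrt n\}$. Then (3) is at most
$$5\Gamma\cdot\frac{L\Delta\sigma^2}{n\varepsilon^4}.$$
Up to the overhead, this is the classical bound for $n$ honest workers with All-Reduce. In case (a) it holds, for example, when 99% of the workers are Byzantine.

The condition on $d$ comes from sharding. The adversary attacks each shard separately, so we pay the operator norm of the noise once per shard. The rotation reduces that norm to about $\lambda/n+\sigma^2/d$, and the $n$ shards together cost about $\lambda+n\sigma^2/d$.

The other two terms of $\nu$ cannot be removed from Proposition 3.

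**Proposition 4.** *Let $\gamma\le1/2$, $\sigma^2/\lambda\le d$ and $c\in(0,1]$. Consider a protocol with unlimited communication and at most $m$ oracle calls per honest worker. Suppose that, on all instances satisfying Assumptions 1 and 2, an honest client obtains $y$ with*
$$\mathbb E\|y-\nabla f(0)\|^2\le(1-c)\|\nabla f(0)\|^2+V .$$
*Then $V\ge c^2(\sigma^2/n+\lambda)/(12m)$.*

## 4 CONCLUSION

With a common objective, a large model and high-rank gradient noise, one random peer per round is enough for near-linear speedup against a static Byzantine majority. The result is asymptotic. Its overhead is large at present cluster sizes, and we report no experiments. Our lower bound concerns a single gradient estimate and does not show that (3) is optimal for the whole optimization problem. It remains open whether the condition $d\ge n^2$, advance knowledge of the schedule, or the factor $e^{O(\sqrt{\log n})}$ for random matchings can be avoided.

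## A PROOF OF THEOREM 1

Take
$$J=\Big\lceil\frac2\gamma\log\frac3p\Big\rceil,\quad N=\Big\lceil\frac{512L\Delta}{\gamma\varepsilon^2}\Big\rceil,\quad m=\Big\lceil\frac{256C_0B^3\nu\log^2d}{\gamma^3\varepsilon^2}\Big\rceil,\quad m'=\Big\lceil\frac{128\sigma\sqrt\lambda}{\varepsilon^2}\Big\rceil,$$
and let $r$ be the least odd integer that is at least $4\log(3nJB/p)$.

**Phases.** The algorithm uses $J(3N+1)\le Ce^{2\Lambda}$ blocks of rounds.

In case (a), apply Proposition 1 with $k=\lceil C_1\gamma^{-1}\Lambda e^{\sqrt{\log n}}\rceil$. For $C_1$ large enough, $\ell\le\sqrt{\log n}+2$. Hence both $B$ and the block length $k\ell$ are at most $\Lambda^2e^{C_\gamma\sqrt{\log n}}$. Since $\gamma k\ge C_1\Lambda$, a union bound shows that all blocks are $B$-phases with probability at least $1-p/3$.

In case (b), draw one block from Proposition 2 with $s=\lceil\log(3n/p)/(2(\gamma-\frac12)^2)\rceil$ and reuse it throughout. It succeeds with probability at least $1-p/3$. Both $B$ and the block length are at most $C_\gamma\Lambda^2$.

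**Descent.** Fix a seed for which all blocks are $B$-phases, and consider an epoch with an honest client. Writing $\theta=\nabla f(x)$, smoothness gives
$$f(x-y/L)\le f(x)+\frac{\|y-\theta\|^2-\|\theta\|^2}{2L}.$$
By the choice of $m$, the last term in Proposition 3 is at most $\gamma\varepsilon^2/256$. Taking expectations and summing over the epoch yields
$$\frac1N\sum_{t<N}\mathbb E\|\nabla f(x_t)\|^2\le\frac{16L\Delta}{\gamma N}+\frac{\varepsilon^2}{32}\le\frac{\varepsilon^2}{16}.$$
Call a point *good* if its squared gradient norm is at most $\varepsilon^2/8$. By Markov's inequality, the announced point is good with probability at least $1/2$, conditionally on earlier epochs. It reaches every honest worker.

Let $J'$ be the number of epochs with an honest client. The probability that all blocks succeed but no honest client announces a good point is at most
$$\mathbb E\,2^{-J'}\le(1-\gamma/2)^J\le p/3.$$

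**Selection.** Condition on all final lists. Fix a candidate with gradient $\theta$, and write $z=\theta+\xi$ and $z'=\theta+\xi'$. Let $u$ be a unit vector with $\theta=\|\theta\|u$. Then
$$\big|\langle z,z'\rangle-\|\theta\|^2\big|\le\tfrac12\|\theta\|^2+D,\qquad D=\tfrac12\langle u,\xi+\xi'\rangle^2+|\langle\xi,\xi'\rangle|.$$
We have $\mathbb E\langle\xi,\xi'\rangle^2=\operatorname{tr}(\Sigma^2)/m'^2\le\sigma^2\lambda/m'^2$. Therefore
$$\mathbb ED\le\frac{\lambda+\sigma\sqrt\lambda}{m'}\le\frac{\varepsilon^2}{64},\qquad \mathbb P(D>\varepsilon^2/8)\le\frac18 .$$
By Hoeffding's inequality, the median score lies in
$$\Big[\tfrac12\|\theta\|^2-\tfrac{\varepsilon^2}8,\ \tfrac32\|\theta\|^2+\tfrac{\varepsilon^2}8\Big]$$
except with probability $e^{-9r/32}\le p/(3nJB)$. With probability at least $1-p/3$, this holds for all candidates of all honest workers. A good point then has score at most $5\varepsilon^2/16$. Every selected point consequently satisfies $\|\theta\|^2\le7\varepsilon^2/8$.

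**Costs.** Each honest worker makes at most $JN(B+1)m+2JBrm'$ oracle calls. An announcement packet has at most $3d$ numbers, and an exchange packet has at most $qd'$ numbers. Since $nd'\le d$, each message has at most $Bqd\le65B^3d/\gamma$ numbers. Substituting the bounds on $B$ and on the block length proves the theorem. □

## B PROOF OF PROPOSITION 3

We use Lemmas 1–3, which are proved below. Write $\theta=\nabla f(x)$, $\Sigma=\Sigma(x)$ and $h=|\mathcal H|$. For the client's key, define
$$\theta_b=U_b\theta,\qquad \Sigma_b=U_b\Sigma U_b^\top,\qquad \lambda_*=\max_b\|\Sigma_b\|.$$
Orthogonality gives $\sum_b\operatorname{tr}\Sigma_b\le\sigma^2$.

**The subspace of an honest owner.** Condition on everything up to the end of the announcement. Every honest worker holds the correct point and key. For each one, consider the minibatch drawn for the first occurrence of this pair in its list. These $h$ minibatches are independent, with mean $\theta$ and covariance $\Sigma/m$.

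An honest owner $b$ receives at most $M=nB^2$ vectors. They include the $b$th shards $\theta_b+\xi_i$, $i\in\mathcal H$, of these minibatches. Let $S$ and $W$ be given by Lemma 2 for the vectors $\xi_i$.

If $|S|\ge h/2$, then $q\ge32M/|S|$, and Lemma 1 gives
$$\operatorname{dist}(\theta_b,E_b)^2\le\tfrac12\|\theta_b\|^2+\frac{80M}{h^2}W.$$
Lemma 1 is deterministic, so the remaining vectors may depend on the $\xi_i$ in any way. If $|S|<h/2$, which has probability at most $1/2$, we use $\operatorname{dist}(\theta_b,E_b)\le\|\theta_b\|$. Hence
$$\mathbb E\operatorname{dist}(\theta_b,E_b)^2\le\tfrac34\|\theta_b\|^2+\frac{80M}{h^2m}\big(2h\lambda_*+32\log(2n)\operatorname{tr}\Sigma_b\big). \tag{4}$$

**The client's projection.** By Pythagoras,
$$\|y-\theta\|^2=\sum_b\operatorname{dist}(\theta_b,F_b)^2+\sum_b\|P_{F_b}U_b(z-\theta)\|^2. \tag{5}$$
The spaces $F_b$ are fixed before $z$ is drawn, and $\sum_b\dim F_b\le nBq$. The second sum therefore has conditional expectation at most $nBq\lambda_*/m$.

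For honest $b$ we have $F_b\supseteq E_b$, so (4) applies to $F_b$. For every other $b$ we bound the distance by $\|\theta_b\|$. Averaging (5) over the key, and using $\mathbb E\|\theta_b\|^2=\|\theta\|^2/K$ from Lemma 3, we obtain
$$\mathbb E\|y-\theta\|^2\le\Big(1-\frac h{4K}\Big)\|\theta\|^2+\frac{n(160B^2+Bq)\,\mathbb E\lambda_*}{m}+\frac{2560B^2\sigma^2\log(2n)}{\gamma^2nm}.$$
Finally, $h/(4K)\ge\gamma/8$ and $q\le65B^2/\gamma$. Lemma 3 gives $n\,\mathbb E\lambda_*\le C(\lambda+n\sigma^2/d)\log^2d$. The proposition follows. □

**Lemma 1 (decoding).** *Apply DECODE to at most $M$ vectors $g_j$. Let $\theta$ be any vector and $S$ any nonempty set of indices with $q\ge32M/|S|$. Put $W=\|\sum_{j\in S}(g_j-\theta)(g_j-\theta)^\top\|$. The output $E$ satisfies*
$$\operatorname{dist}(\theta,E)^2\le\tfrac12\|\theta\|^2+\frac{20MW}{|S|^2}.$$

*Proof.* We may assume $q<d'$ and $\theta\ne0$. A maximizer $w$ of (2) exists because $\|A(w)\|_{(q)}\ge\max_jw_j\|g_j\|^2$. For discarded zero vectors, set $1/w_j=0$.

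Optimality under the scaling $w\mapsto tw$ shows that $\|A(w)\|_{(q)}$ equals the number of nonzero vectors, which is at most $M$. Every unit vector $v\perp E$ therefore satisfies
$$v^\top A(w)v\le M/q. \tag{6}$$

Next, increase the weights indexed by $S$ by $t>0$. Optimality and the triangle inequality for the Ky Fan norm give
$$\sum_{j\in S}\log(1+t/w_j)\le t\,\Big\|\sum_{j\in S}g_jg_j^\top\Big\|_{(q)}.$$
Divide by $t$ and let $t\to0$. Since $g_jg_j^\top\preceq2\theta\theta^\top+2(g_j-\theta)(g_j-\theta)^\top$, we get
$$\sum_{j\in S}\frac1{w_j}\le|S|\rho,\qquad \rho\triangleq2\|\theta\|^2+\frac{2qW}{|S|}.$$
The set $S'=\{j\in S:1/w_j\le2\rho\}$ thus has at least $|S|/2$ elements. By (6), $\sum_{j\in S'}\langle g_j,v\rangle^2\le2\rho M/q$. Consequently,
$$\frac{|S|}2\langle\theta,v\rangle^2\le2\sum_{j\in S'}\langle g_j,v\rangle^2+2\sum_{j\in S'}\langle g_j-\theta,v\rangle^2\le\frac{4\rho M}{q}+2W.$$
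Substituting $\rho$ gives
$$\langle\theta,v\rangle^2\le\frac{16M}{q|S|}\|\theta\|^2+\frac{16MW}{|S|^2}+\frac{4W}{|S|}.$$
Use $|S|\le M$ and maximize over $v$. □

The next two lemmas use the following result (Tropp, 2015, Theorem 4.1.1). Let $A_j$ be fixed $d_1\times d_2$ matrices, let $\epsilon_j$ be independent uniform signs, and let $Z=\sum_j\epsilon_jA_j$. If $v\ge\max\{\|\sum_jA_jA_j^\top\|,\|\sum_jA_j^\top A_j\|\}$, then
$$\mathbb E\|Z\|\le\sqrt{2v\log(d_1+d_2)},\qquad \mathbb P(\|Z\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)}. \tag{7}$$

**Lemma 2 (a regular subset).** *Let $\xi_1,\dots,\xi_h$, with $h\le n$, be independent centered vectors with covariance $Q$. Set $S=\{i:\|\xi_i\|^2\le4\operatorname{tr}Q\}$ and $W=\|\sum_{i\in S}\xi_i\xi_i^\top\|$. Then*
$$\mathbb P(|S|<h/2)\le\tfrac12,\qquad \mathbb EW\le2h\|Q\|+32\log(2n)\operatorname{tr}Q.$$

*Proof.* By Markov's inequality, each index is excluded with probability at most $1/4$. A second application, to the number of excluded indices, proves the first claim.

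For the second claim we follow Rudelson (1999). Let $A_i=\mathbf 1_{i\in S}\,\xi_i\xi_i^\top$. Then $\mathbb EA_i\preceq Q$ and $\|\sum_iA_i^2\|\le4W\operatorname{tr}Q$. Given the $\xi_i$, these matrices act on a space of dimension at most $n$. Symmetrization, (7) and Jensen's inequality yield
$$\mathbb EW\le h\|Q\|+2\,\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|\le h\|Q\|+\sqrt{32\log(2n)\operatorname{tr}Q\cdot\mathbb EW}.$$
Apply $\sqrt{ab}\le(a+b)/2$ and rearrange. □

**Lemma 3 (sharding).** *Fix $\theta$, and fix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\sigma^2$ and $\|\Sigma\|\le\lambda$. For a random key,*
$$\mathbb E\|U_b\theta\|^2=\frac{\|\theta\|^2}{K},\qquad \mathbb E\max_b\|U_b\Sigma U_b^\top\|\le C\Big(\frac\lambda K+\frac{\sigma^2}d\Big)\log^2d.$$

*Proof.* The first identity follows from (1) by averaging over the signs. For the second, fix the shifts and write
$$U_b\Sigma^{1/2}=\sum_{a,t}\epsilon_{a,t}A_{a,t},\qquad A_{a,t}=\frac{H_{ba}}{\sqrt K}\,e_t\,\big(\Sigma^{1/2}e_{a,t+s_a}\big)^\top.$$
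Then $\sum A_{a,t}^\top A_{a,t}=\Sigma/K$ and $\sum A_{a,t}A_{a,t}^\top=\operatorname{diag}(D_t)/K$, where $D_t=\sum_ae_{a,t+s_a}^\top\Sigma\,e_{a,t+s_a}$. Apply the tail bound in (7), take a union bound over $b$, and integrate. This gives
$$\mathbb E\Big[\max_b\|U_b\Sigma U_b^\top\|\ \Big|\ (s_a)\Big]\le2\big(1+\log(2Kd)\big)\frac{\lambda+\max_tD_t}{K}.$$
Each $D_t$ is a sum of independent variables in $[0,\lambda]$, with total mean at most $\sigma^2/d'$. Hence $\mathbb Ee^{D_t/\lambda}\le e^{2\sigma^2/(\lambda d')}$. Jensen's inequality now gives $\mathbb E\max_tD_t\le\lambda\log d'+2\sigma^2/d'$. Since $d=Kd'$, the claim follows. □

## C PROOFS OF PROPOSITIONS 1 AND 2

### C.1 RANDOM MATCHINGS

Divide the rounds into $\ell$ layers of $k$ matchings. Let $\pi_{j,a}(v)$ be the partner of $v$ in matching $a$ of layer $j$. The definition of $\ell$ gives
$$(\gamma k/16)^{\ell-1}\ge n,\qquad k^{\ell-1}\le nk(16/\gamma)^{\ell-2}. \tag{8}$$

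**Expansion.** Fix a nonempty set $A$ of workers, independent of a given layer. We claim that, with probability at least $1-e^{-\gamma k/32}$, this layer matches members of $A$ with at least
$$\min\{\gamma n/4,\ \gamma k|A|/8\} \tag{9}$$
distinct honest workers.

If $|A|>\gamma n/4$, replace $A$ by a subset of size $\lfloor\gamma n/4\rfloor\ge\gamma n/8$. This does not change (9). In each matching, reveal one at a time the partners of the members of $A$ that are still unmatched. There are at least $k|A|/2$ reveals in total.

Call a reveal successful if the partner is honest, outside $A$, and not found before. While there have been fewer than $\gamma n/4$ successes, at least $\gamma n/2$ workers qualify. None of them is yet matched in the current matching. The next reveal therefore succeeds with conditional probability at least $\gamma/2$. A binomial variable with $\lceil k|A|/2\rceil$ trials and this success probability has mean $\mu\ge\gamma k|A|/4$. It falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Comparison with this variable proves the claim.

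**Announce.** Let $c$ be the sender and put $P=k(16/\gamma)^\ell$. Define public quotas by $w_0(v)=\mathbf 1_{v=c}$ and, for $1\le j<\ell$,
$$\tilde w_j(v)=\sum_{a=1}^kw_{j-1}(\pi_{j,a}(v)),\qquad w_j(v)=\tilde w_j(v)\,\mathbf 1_{\tilde w_j(v)\le P}.$$
Initially, only $c$ has a nonempty list. In layer $j$, each worker sends its previous list to all its partners. Its new list consists of exactly $w_{j-1}(u)$ packets from each partner $u$. If $j<\ell$ and the new list has more than $P$ packets, the worker is *overloaded* and empties it. Final lists have size at most $kP\le B$.

Suppose that $c$ is honest. Let $A_0=\{c\}$. For $1\le j<\ell$, let $A_j$ be the set of honest workers that meet a member of $A_{j-1}$ in layer $j$ and are not overloaded. All of them hold the correct packet. We show by induction that, outside the failure events of (9),
$$|A_j|\ge a_j\triangleq\min\{\gamma n/8,\ (\gamma k/16)^j\}.$$
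By (9), at least $2a_j$ honest workers meet $A_{j-1}$. Since $\sum_v\tilde w_j(v)\le k^j$, at most $k^j/P$ workers are overloaded. We have $k^j/P\le(\gamma k/16)^j$, and (8) gives $k^j/P\le n(\gamma/16)^2\le\gamma n/8$. At most $a_j$ workers are therefore lost, which completes the induction.

By (8), $|A_{\ell-1}|\ge\gamma n/8$. In the last layer, each partner of a given worker lies in $A_{\ell-1}$ independently, with probability at least $(\gamma n/8-1)/n\ge\gamma/16$. A union bound over senders, layers and recipients bounds the failure probability by
$$n(\ell-1)e^{-\gamma k/32}+n^2e^{-\gamma k/16}\le n^2\ell e^{-\gamma k/32}.$$

**Exchange.** A *walk* consists of a starting worker and a choice of one matching in each layer. On the event above, every ordered pair of honest workers is joined by a walk that visits only honest workers.

Send the packet from $u$ to $v$ along every walk from $u$ to $v$. The public schedule determines the position of each copy in each message, and hence its sender label. Since matchings are bijections, exactly $k^\ell$ walks end at each worker and exactly $k^{\ell-1}$ use each message. By (8), both numbers are at most $nB$. □

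### C.2 STRUCTURED MATCHINGS

If $n\ge s$, let $2^g$ be the largest power of two not exceeding $n/s$. Partition the workers uniformly into $2^g$ committees of nearly equal sizes, which lie in $[s,2s]$. If $n<s$, use a single committee, whose majority is honest.

Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). A committee therefore lacks a strict honest majority with probability at most $e^{-2s(\gamma-1/2)^2}$. We work on the event that every committee has one.

Label the committees by $\{0,1\}^g$. A sender first gives its packet to every member of its committee. At stage $j=1,\dots,g$, the packet crosses dimension $j$ if its current committee and its destination committee differ in that bit. All members of the old committee send it to all members of the new one, who take the majority value. At the end, the recipient takes the majority over its own committee. By induction, the packet of an honest sender arrives unchanged.

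Each of these $g+2$ stages uses disjoint complete graphs or complete bipartite graphs, and decomposes into at most $2s$ matchings. After stage $j$, a committee holds packets from $2^j$ committees addressed to $2^{g-j}$ committees. Their number is at most $4sn$. This implements Exchange.

For Announce, each informed committee forwards the single packet across dimension $j$ at stage $j$. Every worker ends with one candidate. □

## D PROOF OF PROPOSITION 4

Use $f_\theta(x)=\langle\theta,x\rangle+\frac L2\|x\|^2$ with additive Gaussian noise. A call at any point is equivalent to one noisy observation of $\theta=\nabla f_\theta(0)$.

**The term $\sigma^2/n$.** Let all workers be honest, and put $R=\lfloor\sigma^2/\lambda\rfloor\ge\sigma^2/(2\lambda)$. On the first $R$ coordinates, take noise $\mathcal N(0,\lambda I)$ and prior $\theta\sim\mathcal N(0,\tau I)$ with $\tau=c\lambda/(2nm)$. The Bayes risk from $nm$ observations is
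$$\frac{R\tau}{1+nm\tau/\lambda}\ge R\tau(1-c/2).$$
The assumed guarantee bounds this risk by $(1-c)R\tau+V$. Thus $V\ge cR\tau/2\ge c^2\sigma^2/(8nm)$.

**The term $\lambda$.** Let $\theta=\omega ae_1$, where $\omega$ is a uniform sign and $a^2=c\lambda/(2m)$. Take noise of variance $\lambda$ along $e_1$.

Apart from the client and one silent Byzantine worker, split the workers into equal groups $G_+$ and $G_-$. The honest workers are the client and $G_\omega$. The other group follows the protocol with simulated samples for the opposite sign. The samples of both groups then have laws independent of $\omega$, so only the client's own $m$ samples carry information about it.

Their mutual information with $\omega$ is at most $ma^2/(2\lambda)=c/4$, by comparison with centered Gaussian samples. If $\hat\omega$ is the posterior mean of $\omega$, Pinsker's inequality gives $\mathbb E\hat\omega^2\le c/2$. The Bayes risk is thus at least $a^2(1-c/2)$, and $V\ge ca^2/2=c^2\lambda/(4m)$.

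Adding eight times the first bound to four times the second proves the proposition. □
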